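# A feasible cutting plane algorithm with convexification and logarithmic complexity for almost all weakly convex semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semi-infinite programs in $n$ variables on a compact convex set. The objective is weakly convex and may be nonsmooth, the constraint function has a Lipschitz gradient, and the index set is a $p$-dimensional cube. A deterministic method that guarantees feasibility may need order $\epsilon^{-p/2}$ constraint evaluations to reach accuracy $\epsilon$. We show that such instances are exceptional. Add a linear function to the objective, and add a polynomial of degree at most $2n$ in the index to the right-hand side. For Lebesgue almost every such perturbation, two results hold. First, every local minimizer is a KKT point, and every KKT point has at most $n$ active indices, all nondegenerate. No constraint qualification, higher smoothness or semialgebraicity is assumed. Second, a cutting plane algorithm, given a bound on the size and curvature of the data, returns a feasible point of certified global accuracy $\epsilon$, or proves infeasibility, after $O(\log(1/\epsilon))$ evaluations. This count includes all work on the lower level problem, and its constant depends on the instance. The order is optimal among deterministic feasible methods if an index other than a vertex of the cube is active at the solution and the supplied bound is large enough. The degree $2n$ cannot be replaced by $n-1$.

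**Keywords** Nonsmooth nonconvex optimization · Semi-infinite programming · Convexification · Reduction ansatz · Oracle complexity

## 1 Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\begin{cases}\min\limits_{x\in X}\ f(x)\\ \ \text{s.t. }\ g(x,t)\le 0,\quad t\in T,\end{cases}\tag{1}$$

where $T=[0,1]^p$ and $X\subseteq[0,1]^n$ is compact and convex with nonempty interior. The function $f$ is weakly convex (lower-$C^2$), and $g$ has a Lipschitz gradient. Neither $g(\cdot,t)$ nor $-g(x,\cdot)$ need be convex. Checking that a single point is feasible is therefore a global optimization problem, called the lower level problem.

Convexification methods obtain feasibility from finitely many evaluations. Floudas and Stein [12] and Wang and Yuan [31] overestimate $g(x,\cdot)$ on a subdivision of $T$ by the αBB technique [1]. Pang and Wu [23] combine these bounds with a redistributed bundle method [15]. For a regular Lipschitz objective, bounded convexification parameters and suitable constraint qualifications, they prove that accumulation points of their feasible iterates are approximate Karush–Kuhn–Tucker (KKT) points. They give no rate, and the subdivisions in their experiments reach several thousand nodes. This raises the question of how many nodes and evaluations guaranteed feasibility really requires.

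Global methods with feasible output are given in [3, 6, 19, 22], and discretizations designed for lower bounds in [28]. Several of them call a global solver for their subproblems. Among recent nonsmooth methods, Bigi and Tomassini [4] obtain stationary cluster points using exact lower level solutions. Melcher and Yazdandoost Hamedani [20] obtain approximate KKT points at a cost polynomial in $1/\epsilon$, assuming a concave lower level problem and a regularity condition.

The classical fast rates rest on nondegeneracy. Local methods [16, 26] assume the *reduction ansatz*, which says that the active indices are finitely many nondegenerate maximizers. Bounds on the number of boxes in branch-and-bound assume growth conditions [9, 18]. For smooth data, transversality shows that the reduction ansatz is generic at local minimizers [33]; see also [14], and [27] for finitely many constraints. For semialgebraic problems, genericity results are given in [7]. These arguments use versions of Sard's theorem, which fails for the data in (1), and even for $C^2$ data (Remark 1).

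Our aim is to determine the cost of solving (1) globally, with exact feasibility, outside a null set of instances. Let $\mathcal P$ be the space of polynomials on $\mathbb R^p$ of degree at most $2n$. For $(c,b)\in\mathbb R^n\times\mathcal P$, let $\mathrm P(c,b)$ be problem (1) with data

$$f_c(x)=f(x)+\langle c,x\rangle,\qquad g_b(x,t)=g(x,t)-b(t).$$

For every $f$ and $g$ as above and almost every $(c,b)$, we prove the following.

- Every KKT point is nondegenerate, and every local minimizer is a KKT point with quadratic growth (Theorems 1 and 2). For $g\in C^2$, the reduction ansatz thus holds at all these points.
- Given a bound on the data, Algorithm 1 solves $\mathrm P(c,b)$ globally with $O(\log(1/\epsilon))$ evaluations of $f$ and $g$. Its serious iterates are feasible, and the number of stored nodes is bounded independently of $\epsilon$ (Theorem 4).
- No deterministic feasible method has a better order, provided that a non-vertex index is active at the solution and the supplied bound is large enough (Theorem 5).

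The constants depend on the instance, and our bounds for them are exponential in $n$ and $p$. Our class of objectives is smaller than that of [23]. To our knowledge, however, no logarithmic bound on the total number of evaluations was known at this level of regularity.

The closest predecessor of Theorem 1 is due to Drusvyatskiy and Lewis [8], who build on [24]. They show that, for almost every linear perturbation of a lower-$C^2$ function, zero lies in the relative interior of the subdifferential at every critical point. Like them, we use Minty's parametrization [21]. We apply it to the moments of the multipliers, and then obtain lower level growth by shearing the KKT graph along nonnegative polynomials.

Section 2 proves the genericity results and constructs the lower level relaxation. Section 3 states the algorithm, and Section 4 analyzes it. Lower bounds are proved in Section 5, and Section 6 concludes.

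We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball, $a^+=\max\{a,0\}$, and $t^{(j)}$ for the $j$th coordinate of $t$. Further, $\partial f$ is the Clarke subdifferential, $N_X$ is the normal cone, and $\mathcal H^\nu$ is the $\nu$-dimensional Hausdorff measure. We put

$$G(x)=\max_{t\in T}g(x,t),\qquad T_{act}(x)=\{t\in T\mid g(x,t)=0\}.$$

An *evaluation* returns either $f(x)$ and one subgradient, or $g(x,t)$ and its gradient at one pair $(x,t)$.

## 2 Preliminaries

We first collect the tools we need. We then derive generic optimality conditions and relax the lower level problem.

### 2.1 Background

**Assumption 1** *There are $\rho>0$ and open convex sets $O\supset X$ and $O'\supset T$ such that $f+\frac\rho2\|\cdot\|^2$ is finite and convex on $O$, $\nabla g$ is $\rho$-Lipschitz on $O\times O'$, $|f|\le\rho$ on $X$, and $|g|\le\rho$ on $X\times T$.*

This assumption is in force throughout. It holds for some $\rho$ whenever $f$ is lower-$C^2$ near $X$ and $g$ is $C^2$ near $X\times T$ [25, Theorem 10.33]. Each $\mathrm P(c,b)$ inherits it with a larger constant.

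**Definition 1** A feasible $x$ is a *KKT point* if there is a measure $\mu=\sum_{i=1}^k\lambda_i\delta_{t_i}$, with $k\ge0$, $\lambda_i>0$ and $t_i\in T_{act}(x)$, such that

$$0\in\partial f(x)+\sum_{i=1}^k\lambda_i\nabla_xg(x,t_i)+N_X(x).$$

We call $\mu$ a *multiplier* and write $|\mu|=\sum_i\lambda_i$.

By convexity, the inclusion is equivalent to

$$f(y)+\int g(y,t)\,d\mu(t)\ge f(x)-\frac\rho2(1+|\mu|)\|y-x\|^2\quad\text{for all }y\in X.\tag{2}$$

The perturbations do not change curvature in $x$. Hence the same $\rho$ serves in (2) for every $\mathrm P(c,b)$.

**Proposition 1** [11, 2.10.11] *If $\Gamma$ is a compact subset of a Euclidean space and $\pi:\Gamma\to\mathbb R^\nu$ is $1$-Lipschitz, then $\int\#\pi^{-1}(w)\,dw\le\mathcal H^\nu(\Gamma)$.*

**Proposition 2** [30, Chapters 6 and 7] *A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection. This selection is $C^1$ on each cell of a finite partition of its domain. In particular, the domain is a countable union of Borel sets on each of which the selection is Lipschitz.*

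The next lemma is a known consequence of Alexandrov's theorem; compare [17].

**Lemma 1** *Let $\phi$ be continuous on a nonempty compact set $Y$ in a Euclidean space. For almost every $c$ there are $\bar y\in Y$ and $\kappa>0$ such that*

$$\phi(y)+\langle c,y\rangle\ge\phi(\bar y)+\langle c,\bar y\rangle+\kappa\|y-\bar y\|^2\quad\text{for all }y\in Y.$$

*Proof* The function $\omega(c)=\min_Y(\phi+\langle c,\cdot\rangle)$ is concave and Lipschitz, so it has a second-order expansion at almost every $c$. At such a point the minimizer is $\bar y=\nabla\omega(c)$. Moreover, for some $M>0$,

$$\omega(c+u)\ge\omega(c)+\langle\bar y,u\rangle-M\|u\|^2\quad\text{for all }u.$$

Combine this with $\phi(y)+\langle c,y\rangle\ge\omega(c+u)-\langle u,y\rangle$ and take $u=(\bar y-y)/(2M)$. □

### 2.2 Generic optimality conditions

**Definition 2** A KKT point $x$ is *nondegenerate* if the following conditions hold.

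(a) $T_{act}(x)=\{t_1,\dots,t_k\}$ with $0\le k\le n$, and the vectors $\nabla_xg(x,t_i)$ are linearly independent.

(b) The multiplier is unique and gives positive weight to every $t_i$.

(c) If $k\ge1$, there is $\kappa>0$ with $-g(x,t)\ge\kappa\,\mathrm{dist}(t,T_{act}(x))^2$ on $T$. Moreover, $\partial g(x,t_i)/\partial t^{(j)}\ne0$ whenever $t_i^{(j)}\in\{0,1\}$.

For $g\in C^2$, condition (c) gives strict complementarity and the second-order sufficient condition at every active index. This is the reduction ansatz.

**Theorem 1** *For almost every $(c,b)\in\mathbb R^n\times\mathcal P$, all KKT points of $\mathrm P(c,b)$ are nondegenerate, and for each $R$ only finitely many of them have $|\mu|\le R$.*

*Proof* Fix an inner product on $\mathcal P$ and put $\nu=n+\dim\mathcal P$. Define the moment vector $m(\mu)\in\mathcal P$ by $\langle m(\mu),q\rangle=\int q\,d\mu$ for $q\in\mathcal P$. For $R\in\mathbb N$, let $\Gamma_R$ be the set of all $(c,b,x,m(\mu))$ such that $x$ is a KKT point of $\mathrm P(c,b)$ with multiplier $\mu$ and $|\mu|\le R$.

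By Carathéodory's theorem for cones, $\mu$ can be replaced by a multiplier with at most $\nu$ atoms and the same moment vector, hence the same mass. Feasibility, complementarity and (2) pass to limits of such multipliers. Thus $\Gamma_R$ is closed.

*Step 1: the size of $\Gamma_R$.* Take two elements $(w,u)$ and $(w',u')$, where $w=(c,b)$ and $u=(x,m)$. Apply (2) to the first with $y=x'$. Since $g(x',\cdot)\le b'$,

$$f(x')+\langle c,x'\rangle+\langle b'-b,m\rangle\ge f(x)+\langle c,x\rangle-\frac\rho2(1+R)\|x-x'\|^2.$$

Adding the symmetric inequality gives

$$\langle w-w',u-u'\rangle\le\rho(1+R)\|u-u'\|^2.$$

With $\beta=1+\rho(1+R)$, it follows that

$$\|(w-2\beta u)-(w'-2\beta u')\|^2\ge\|w-w'\|^2+4\beta\|u-u'\|^2.$$

So the linear map $(w,u)\mapsto w-2\beta u\in\mathbb R^\nu$ is injective on $\Gamma_R$ and has a $1$-Lipschitz inverse. Consequently, $\mathcal H^\nu$ is finite on bounded subsets of $\Gamma_R$. The component $u$ is bounded on $\Gamma_R$. By Proposition 1, the fiber of $\Gamma_R$ over almost every $(c,b)$ is finite.

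*Step 2: a shear.* For $m\in\mathcal P$, consider the convex cone

$$\mathcal F(m)=\{q\in\mathcal P\mid q\ge0\text{ on }T,\ \langle m,q\rangle=0\}.$$

The map $m\mapsto\mathrm{ri}\,\mathcal F(m)$ has nonempty values, and its graph is semialgebraic by the Tarski–Seidenberg theorem. Note that it does not involve $f$ or $g$. Proposition 2 gives a selection $q_m\in\mathrm{ri}\,\mathcal F(m)$ and Borel sets $M_1,M_2,\dots$ covering $\mathcal P$, on each of which $m\mapsto q_m$ is Lipschitz.

Call $(c,b,x,m)\in\Gamma_R$ *bad* if there is no $\kappa>0$ with $b-g(x,\cdot)\ge\kappa q_m$ on $T$. Let $\mathcal B$ be the Borel set of bad elements with $m\in M_l$. For $s>0$, put

$$\Sigma_s(c,b,x,m)=(c,\,b+sq_m,\,x,\,m).$$

The polynomial $q_m$ is nonnegative on $T$ and vanishes on the support of any multiplier with moment vector $m$. Adding $sq_m$ to $b$ therefore preserves feasibility, complementarity and the KKT inclusion. Hence $\Sigma_s(\mathcal B)\subseteq\Gamma_R$.

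The sets $\Sigma_s(\mathcal B)$ are pairwise disjoint. Indeed, suppose that $\Sigma_s(c,b,x,m)=\Sigma_{s'}(c,b',x,m)$ for two elements of $\mathcal B$, with $s<s'$. Then

$$b-g(x,\cdot)=b'-g(x,\cdot)+(s'-s)q_m\ge(s'-s)q_m,$$

so the first element is not bad.

On $\{m\in M_l\}$, the map $\Sigma_s$ is a bi-Lipschitz homeomorphism with inverse $\Sigma_{-s}$. If $\mathcal H^\nu(\mathcal B)>0$, then $\Gamma_R$ contains uncountably many disjoint Borel sets of positive measure. This contradicts the σ-finiteness found in Step 1. Thus the bad elements form an $\mathcal H^\nu$-null set, whose projection to the space of $(c,b)$ is Lebesgue null.

*Step 3: nondegeneracy.* Let $(c,b)$ avoid the null sets of Steps 1 and 2 for all $R$, and let $x$ be a KKT point. By Carathéodory's theorem, $x$ has a multiplier $\mu=\sum_{i=1}^k\lambda_i\delta_{t_i}$ with linearly independent vectors $\nabla_xg(x,t_i)$. In particular, $k\le n$.

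Put $m=m(\mu)$. Since $q_m$ is a relative interior point, it dominates a positive multiple of each $q\in\mathcal F(m)$ on $T$. Hence for each such $q$ there is $\kappa_q>0$ with

$$-g_b(x,t)\ge\kappa_q\,q(t)\quad\text{for all }t\in T.\tag{3}$$

Take $q(t)=\prod_{i=1}^k\|t-t_i\|^2$, which equals $1$ if $k=0$. Then (3) shows that there are no other active indices, and it gives the quadratic growth in (c).

If $t_i^{(j)}=0$, take $q(t)=t^{(j)}\prod_{l\ne i}\|t-t_l\|^2$. Then (3) gives $\partial g_b(x,t_i)/\partial t^{(j)}<0$. If $t_i^{(j)}=1$, use the factor $1-t^{(j)}$ instead. This proves (a) and (c).

Finally, the multipliers of $x$ form a convex set of measures on $\{t_1,\dots,t_k\}$. Testing with the polynomials $\prod_{l\ne i}\|t-t_l\|^2$ shows that distinct multipliers have distinct moment vectors. Two multipliers would therefore produce a segment in a fiber of some $\Gamma_R$. These fibers are finite, so (b) holds. □

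**Remark 1** A constraint qualification at all feasible points is not generic here. Whitney [32] constructed a $C^2$ function on $\mathbb R^3$ whose critical values, taken on a compact set, contain an interval. Rescale it so that this set lies in $X$, and use it as $g(x,t)$, independent of $t$. Then the extended Mangasarian–Fromovitz condition fails at some feasible point for an open set of $b$.

The algorithm will use the following three properties.

**Definition 3** Problem (1) is *well posed* if it has a global minimizer $\bar x$, with value $f^*$, and there are $\Lambda\ge1$ and $\kappa_1,\kappa_2>0$ such that:

(W1) $f(x)+\Lambda G^+(x)\ge f^*+\kappa_1\|x-\bar x\|^2$ for all $x\in X$.

(W2) For each $\theta\in(0,3\rho/\Lambda]$, some $x\in X$ satisfies $G(x)\le-\theta$ and $f(x)\le f^*+\Lambda\theta$.

(W3) The set $A=\arg\max_Tg(\bar x,\cdot)$ has at most $n$ points, and $G(\bar x)-g(\bar x,t)\ge\kappa_2\,\mathrm{dist}(t,A)^2$ for all $t\in T$.

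Since $\Lambda$ may be increased, being well posed does not depend on the choice of $\rho$.

**Theorem 2** *For almost every $(c,b)$, problem $\mathrm P(c,b)$ is infeasible or well posed. Moreover, each of its local minimizers is a nondegenerate KKT point, near which $f_c$ grows quadratically on the feasible set.*

*Proof* The exceptional sets below are Borel sets or projections of Borel sets, so Fubini's theorem applies. Let $\mathcal Y$ be the countable family of nonempty intersections of $X$ with closed balls of rational center and radius. It contains $X$. For $Y\in\mathcal Y$, put

$$v(\theta)=\inf\{f_c(x)\mid x\in Y,\ G_b(x)\le\theta\},\qquad G_b=\max_{t\in T}g_b(\cdot,t).$$

We follow the calmness argument of [5, Section 6.4]. The function $v$ is nonincreasing and bounded below, and adding a constant to $b$ translates its argument. Thus, for almost every $(c,b)$, either $v(0)=+\infty$, or $v$ is finite near $0$ and differentiable at $0$. In the second case, all large integers $\Lambda$ satisfy

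$$v(\theta)\ge v(0)-\Lambda\theta\quad(\theta\ge0),\qquad v(-\theta)\le v(0)+\Lambda\theta\quad(0<\theta\le3\rho/\Lambda).$$

The second inequality is (W2) on $Y$. The first, with $\theta=G_b^+(x)$, gives $f_c+\Lambda G_b^+\ge v(0)$ on $Y$. So every constrained minimizer on $Y$ minimizes this penalty function. Apply Lemma 1 to $f+\Lambda G_b^+$ for each $b$ and each integer $\Lambda$. This yields (W1) on $Y$ for almost every $(c,b)$.

A local minimizer $\bar x$ is a constrained minimizer on some $Y\in\mathcal Y$ whose ball contains $\bar x$ in its interior. It therefore has quadratic growth, and it locally minimizes $f_c+\Lambda G_b^+$ on $X$. The sum and maximum rules for subdifferentials [5] show that $\bar x$ is a KKT point. Theorem 1 then applies.

It remains to prove (W3) at the global minimizer $\bar x$. If $G_b(\bar x)=0$, it follows from Theorem 1. If $G_b(\bar x)<0$, then $\bar x$ is the unique minimizer of $f_c$ on some $Y\in\mathcal Y$. For fixed $c$, there are only countably many such points, and they do not depend on $b$. For each of them, apply Lemma 1 on $T$, using the linear coefficients of $b$ as the perturbation. For almost every $b$, the function $b-g(\bar x,\cdot)$ then has a unique minimizer with quadratic growth. □

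### 2.3 The relaxation of the lower level problem

At *level* $\ell=0,1,\dots$ we use the quantities

$$h=2^{-\ell},\qquad r=h\sqrt{n+p},\qquad\tau=\rho r^2,\qquad T_h=T\cap h\mathbb Z^p.$$

A *cell* of level $\ell$ is a closed dyadic subcube $Q$ of $[0,1]^n$ that has side $h$ and meets $X$. Its *children* are the cells of the next level that it contains. For each cell, fix $z_Q\in Q\cap X$ and put $B_Q=X\cap B(z_Q;2r)$. A child $Q'$ satisfies $\|z_{Q'}-z_Q\|\le r$, and hence $B_{Q'}\subseteq B_Q$.

Each cell carries its own list of indices, an organization also used in [19]. We delete an index when another one dominates it throughout $B_Q$. Assumption 1 implies

$$|g(x,t)-g(x,t')-g(y,t)+g(y,t')|\le\rho\|x-y\|\,\|t-t'\|.\tag{4}$$

We therefore measure dominance by

$$D_Q(t,t')=g(z_Q,t')-g(z_Q,t)-2\rho r\|t-t'\|.$$

This is the comparison used in Ekeland's principle [10]. By the triangle inequality,

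$$D_Q(t,t')+D_Q(t',t'')\le D_Q(t,t'').\tag{5}$$

**Refinement procedure**

1. If $Q$ has level $0$, put $\tilde E_Q=\{0,1\}^p$. Otherwise, let $\tilde E_Q$ consist of the points of $T_h$ within $\ell_\infty$-distance $h$ of the node set of the parent of $Q$.
2. Evaluate $g(z_Q,\cdot)$ on $\tilde E_Q$ and define the node set

$$E_Q=\{t\in\tilde E_Q\mid D_Q(t,t')\le3\tau\text{ for all }t'\in\tilde E_Q\}.$$

We write $G_Q(y)=\max_{t\in E_Q}g(y,t)$.

**Lemma 2** *For every cell $Q$, the following statements hold.*

(i) *$G_Q\le G\le G_Q+\tau/8$ on $B_Q$.*

(ii) *$D_Q(t,t')\le6\tau$ for all $t\in E_Q$ and $t'\in T$.*

*Proof* Let

$$Z_Q=\{t\in T\mid D_Q(t,t')\le0\text{ for all }t'\in T\}.$$

If $Q'$ is a child of $Q$, then (4) gives $D_Q\le D_{Q'}$. Hence $Z_{Q'}\subseteq Z_Q$.

Let $[t]_h$ be a nearest point of $T_h$ to $t$, with ties rounded down. Take $t\in Z_Q$ and put $d=[t]_h-t$. Then $\|d\|\le r/2$, and $d^{(j)}=0$ whenever $t^{(j)}\in\{0,1\}$. Thus $t\pm sd\in T$ for small $s>0$. From $D_Q(t,t-sd)\le0$ we obtain $\langle\nabla_tg(z_Q,t),d\rangle\ge-2\rho r\|d\|$. Therefore

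$$D_Q(t,[t]_h)\ge-4\rho r\|d\|-\frac\rho2\|d\|^2\ge-3\tau.\tag{6}$$

By (5) and (6), $D_Q([t]_h,t')\le3\tau$ for every $t'\in T$. So $[t]_h$ passes the test in item 2 of the procedure.

The coordinates of $[t]_h-[t]_{2h}$ are multiples of $h$ of modulus at most $3h/2$, hence at most $h$. Induction on the level now gives

$$[t]_h\in E_Q\quad\text{for all }t\in Z_Q.\tag{7}$$

(i) Let $y\in B_Q$, and let $t$ maximize $g(y,\cdot)$. By (4), $t\in Z_Q$. For $d=[t]_h-t$, optimality gives $\langle\nabla_tg(y,t),d\rangle=0$. Thus $g(y,[t]_h)\ge G(y)-\tau/8$, and (7) applies.

(ii) Let $t\in E_Q$, and let $t'$ maximize $D_Q(t,\cdot)$ on $T$. By (5), $t'\in Z_Q$. Then (5)–(7) give

$$D_Q(t,t')\le D_Q(t,[t']_h)-D_Q(t',[t']_h)\le6\tau.\qquad\square$$

**Lemma 3** *Suppose that (W3) holds and that $\|z_Q-\bar x\|\le Kr$ with $K\ge1$. Then*

$$\#E_Q\le n\left(1+2\sqrt{n+p}\,(1+9K\rho/\kappa_2)\right)^p.$$

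*Proof* Let $t\in E_Q$, let $t'$ be a nearest point of $A$, and put $\delta=\|t-t'\|$. By Lemma 2(ii), (4) and (W3),

$$6\rho r^2\ge D_Q(t,t')\ge\kappa_2\delta^2-(K+2)\rho r\delta.$$

If $\delta\ge r$, this gives $\delta\le(K+8)\rho r/\kappa_2$. In either case $\delta\le(1+9K\rho/\kappa_2)r$. The claim follows by counting grid points in at most $n$ balls of this radius. □

## 3 The numerical approach

For a target value $U$, define the improvement function and its model on a cell by

$$H(y,U)=\max\{f(y)-U,\ G(y)\},$$

$$\hat H_Q(y,U)=\max\{f(y)-U,\ G_Q(y)\}+\frac\rho2\|y-z_Q\|^2.$$

The use of a convexified improvement function follows [23]. Lowering a target after each strictly feasible improvement is in the spirit of [29].

The model $\hat H_Q(\cdot,U)$ is convex. By its definition and Lemma 2(i),

$$\hat H_Q\le H+\frac\rho2\|\cdot-z_Q\|^2\ \text{ on }X,\qquad H\le\hat H_Q+\frac\tau8\ \text{ on }B_Q.\tag{8}$$

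We work with the convex sets

$$L_Q(U,a)=\{y\in B_Q\mid\hat H_Q(y,U)\le a\tau\}.$$

One evaluation of $f$ and $\#E_Q$ evaluations of $g$ decide whether a point of $B_Q$ lies in such a set. If it does not, a subgradient of the model gives a cut. Points outside $B_Q$ are separated without evaluations, since $X$ is known.

For nonsmooth $f$, these sets may be very thin. Searching them from scratch at every level would cost a second logarithmic factor. We avoid this by passing an ellipsoid of comparable volume from each iteration to the next. The tool is the shallow cut ellipsoid method [13, Section 3.3]. Put $\gamma=(2n^{3/2})^n$.

**Cutting procedure** $\mathrm{Cut}(L,S,\sigma)$

The input is a set $L$ of the above form, an ellipsoid $S\supseteq L$ and $\sigma\in(0,1)$. Start with $S'=S$.

1. If $\mathrm{vol}\,S'<\sigma^n\,\mathrm{vol}\,S/\gamma$, report failure.
2. In affine coordinates in which $S'$ is the unit ball, test the $2n$ points $\pm e_i/(2n)$. If all of them lie in $L$, return $S'$ and its center.
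3. Otherwise, cut at a test point outside $L$. After a rotation, this gives $L\subseteq\{y_1\le1/(2n)\}$. (If the subgradient is zero, $L$ is empty and any direction serves.) Replace $S'$ by

$$\Big\{y\ \Big|\ \|y\|^2+\frac1{3n}(y_1+1)\Big(y_1-\frac1{2n}\Big)\le1\Big\}$$

and go to item 1.

**Lemma 4** *The procedure tests $O(n^3\log(2n/\sigma))$ points. It succeeds whenever $\mathrm{vol}\,L\ge\sigma^n\,\mathrm{vol}\,S/\gamma$. On success, the returned point lies in $L$, and*

$$L\subseteq S',\qquad\mathrm{vol}\,S'\le\gamma\,\mathrm{vol}\,L.$$

*Proof* The product in item 3 is nonpositive on $L$, so the inclusion $L\subseteq S'$ is preserved. Failure is therefore impossible under the stated volume condition.

Put $\eta=1/(3n)$. Completing the square shows that the squared volume ratio of one update is at most

$$\frac{\left(1+\eta/(2n)+\eta^2/4\right)^n}{1+\eta}\le\exp\Big(\frac\eta2+\frac{n\eta^2}4-\eta+\frac{\eta^2}2\Big)\le e^{-\eta/4}.$$

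So item 2 is executed at most $1+24n\ln(\gamma/\sigma^n)$ times.

On success, $L$ contains the convex hull of the test points. This hull contains the copy of $S'$ shrunk about its center by the factor $1/(2n^{3/2})$. □

We can now state the method. In it, $r$ and $\tau$ always refer to the current level.

**Algorithm 1** (Feasible cutting plane method with convexification)

**Data.** A constant $\rho$ satisfying Assumption 1, and $\epsilon\in(0,\rho]$.

**Step 0 (Initialization)** Set $\ell=0$, $k=0$ and $U=2\rho$. Let the list $\mathcal Q$ consist of $Q=[0,1]^n$, and compute $E_Q$. Choose an ellipsoid $S_Q\supseteq X$ with $\mathrm{vol}\,S_Q\le\gamma\,\mathrm{vol}\,X$, for example the Löwner–John ellipsoid.

**Step 1 (Localization)** For each $Q\in\mathcal Q$, run $\mathrm{Cut}(L_Q(U,3),S_Q,1/64)$. On failure, delete $Q$. On success, replace $S_Q$ by the returned ellipsoid.

**Step 2 (Stopping test)** If $\mathcal Q$ is empty, **STOP**. If $\tau\le\epsilon$, run $\mathrm{Cut}(L_Q(U-\epsilon,3),S_Q,\tau/(2\epsilon))$ for each $Q\in\mathcal Q$, and **STOP** if all these runs fail. On stopping, return $x^k$ if $k\ge1$, and report infeasibility if $k=0$.

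**Step 3 (Descent test)** For each $Q\in\mathcal Q$, run $\mathrm{Cut}(L_Q(U,-2),S_Q,1/64)$. If some run returns a point $y$, go to Step 4. Otherwise, go to Step 5.

**Step 4 (Serious step update)** Set $x^{k+1}=y$, increase $k$ by one, and replace $U$ by $U-\tau$. Go to Step 1.

**Step 5 (Null step and subdivision update)** Increase $\ell$ by one and replace each listed cell by its children. Each child inherits the ellipsoid of its parent and obtains its node set from the refinement procedure. Go to Step 1.

**Remark 2** The runs in Steps 2 and 3 do not change the stored ellipsoids. The algorithm needs no feasible starting point, no lower level solver, and none of the constants $\Lambda,\kappa_1,\kappa_2$.

## 4 Convergence

We first show that the answers of the algorithm are correct on every instance.

**Lemma 5** *At the start of every execution of Step 1, the following statements hold.*

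(i) *For each listed $Q$, we have $L_Q(U,3)\subseteq S_Q$. Moreover, there is a convex set $W\subseteq X\cap B(z_Q;6r)$ such that*

$$\mathrm{vol}\,S_Q\le\gamma\,\mathrm{vol}\,W\quad\text{and}\quad\hat H_Q(\cdot,U)\le32\tau\text{ on }W.$$

(ii) *Every $x\in X$ with $H(x,U)\le0$ lies in a listed cell, and Step 1 does not delete that cell.*

*Proof* (i) Initially we take $W=X$, since $H\le\rho\le\tau$. By Lemma 4, every cell that survives Step 1 satisfies

$$L_Q(U,3)\subseteq S_Q,\qquad\mathrm{vol}\,S_Q\le\gamma\,\mathrm{vol}\,L_Q(U,3).\tag{9}$$

We use $W=L_Q(U,3)$ in the next iteration. A serious step raises the model by an amount between $0$ and $\tau$, so it preserves (i).

Now consider a null step and a child $Q'$ of $Q$, with $r'=r/2$ and $\tau'=\tau/4$. For $y\in W$ we have $\|y-z_{Q'}\|\le3r=6r'$. Hence (8) gives

$$\hat H_{Q'}(y,U)\le\tfrac{25}8\tau+18\tau'\le32\tau'.$$

Conversely, each $y\in L_{Q'}(U,3)$ lies in $B_Q$ and satisfies

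$$\hat H_Q(y,U)\le\tfrac{25}8\tau'+2\tau\le3\tau.$$

Thus $L_{Q'}(U,3)\subseteq W\subseteq S_Q$.

(ii) Let $Q$ be a listed cell containing such an $x$. By (8), $\hat H_Q(x,U)\le\tau/2$. By (i) and convexity, the set $x+(W-x)/64$ lies in $B_Q$, and the model is at most $\tau$ on it. Consequently,

$$\mathrm{vol}\,L_Q(U,3)\ge64^{-n}\,\mathrm{vol}\,W\ge64^{-n}\,\mathrm{vol}\,S_Q/\gamma.$$

By Lemma 4, $Q$ is kept. The children of a cell cover its intersection with $X$, and $U$ never increases. So (ii) follows by induction. □

The sets used in Steps 2 and 3 are subsets of $L_Q(U,3)$. By (9), the calls in these steps are legitimate.

**Lemma 6** *The following statements hold.*

(i) *Every $x^k$ is feasible, and the current iterate satisfies $f(x^k)\le U$.*

(ii) *If all runs in Step 3 fail, then $H(\cdot,U)>-3\tau$ on $X$.*

(iii) *A returned point is globally $\epsilon$-optimal, and a report of infeasibility is correct.*

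*Proof* (i) By (8), a point of $L_Q(U,-2)$ satisfies $H(y,U)<-\tau$.

(ii) Suppose that $H(x,U)\le-3\tau$. By Lemma 5, $x$ lies in a listed cell $Q$, and $\hat H_Q(x,U)\le-5\tau/2$. By convexity,

$$x+\tfrac1{64}\big(L_Q(U,3)-x\big)\subseteq L_Q(U,-2).$$

By (9) and Lemma 4, the run for $Q$ succeeds.

(iii) Suppose that some feasible $x$ has $f(x)\le U-\epsilon$. Then $x$ lies in a listed cell $Q$, so the list is not empty. We have $\hat H_Q(x,U-\epsilon)\le\tau/2$, and $\hat H_Q(\cdot,U-\epsilon)\le3\tau+\epsilon$ on $L_Q(U,3)$. If $\tau\le\epsilon$, it follows that

$$x+\frac\tau{2\epsilon}\big(L_Q(U,3)-x\big)\subseteq L_Q(U-\epsilon,3),$$

so the run for $Q$ in Step 2 succeeds.

Hence, at termination, every feasible point has value greater than $U-\epsilon$. If $k\ge1$, the claim follows from (i). If $k=0$, then $U-\epsilon\ge\rho\ge\max_Xf$, so there is no feasible point. □

**Theorem 3** *Let problem (1) be well posed, and put $K=6+12\sqrt{\Lambda\rho/\kappa_1}$. Then Algorithm 1 returns a feasible point $x$ with*

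$$f(x)\le f^*+\epsilon,\qquad\|x-\bar x\|\le\sqrt{\epsilon/\kappa_1},$$

*after at most*

$$C\,\Lambda^2K^n\Big(1+\frac{K\rho}{\kappa_2}\Big)^p\log\frac{2\Lambda\rho}\epsilon\tag{10}$$

*evaluations. It stores at most $CK^n(1+K\rho/\kappa_2)^p$ nodes at any time. Here $C$ depends only on $n$ and $p$.*

*Proof* *Iterations per level.* We claim that, throughout the run,

$$0\le U-f^*\le24\Lambda\tau.\tag{11}$$

The left inequality follows from the initial value of $U$ and Lemma 6(i). We always have $U-f^*\le3\rho$, which proves the right inequality at level $0$.

Consider a null step taken at a level with parameter $\tau$. If $3\tau\le3\rho/\Lambda$, apply (W2) with $\theta=3\tau$. By Lemma 6(ii), the resulting point has $f(x)>U-3\tau$. Hence $U-f^*<3(1+\Lambda)\tau$. If $3\tau>3\rho/\Lambda$, then $U-f^*\le3\rho<3\Lambda\tau$.

In both cases $U-f^*\le24\Lambda(\tau/4)$, which proves (11) at the next level. Each serious step lowers $U$ by $\tau$. So each level has at most $25\Lambda$ iterations.

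*Cells and nodes per level.* If $Q$ survives Step 1, then some $y\in B_Q$ has $H(y,U)\le4\tau$. By (W1) and (11),

$$\kappa_1\|y-\bar x\|^2\le U-f^*+4\tau+4\Lambda\tau\le32\Lambda\tau.$$

Thus $\|z_Q-\bar x\|\le(2+\sqrt{32\Lambda\rho/\kappa_1})\,r$. Every cell created after Step 0 is a child of such a cell. It follows that every cell ever listed satisfies $\|z_Q-\bar x\|\le Kr$ at its own level. There are at most $(2K\sqrt{n+p}+2)^n$ such cells per level, and Lemma 3 bounds each of their node sets.

*Number of levels.* If a run in Step 2 succeeds, then some $y\in X$ has $H(y,U-\epsilon)\le4\tau$. By (W1),

$$f^*\le U-\epsilon+4\tau+4\Lambda\tau,$$

so $\epsilon\le32\Lambda\tau$ by (11). The algorithm therefore stops no later than the first iteration with $\tau<\epsilon/(32\Lambda)$. In particular, $\tau\ge\epsilon/(128\Lambda)$ throughout. There are at most

$$1+\log_4\big(128(n+p)\Lambda\rho/\epsilon\big)$$

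levels, and every call of the cutting procedure has $\sigma\ge1/(256\Lambda)$.

*Total cost.* Each iteration makes at most three calls per cell. By Lemma 4, each call tests $O(n^3\log(2n\Lambda))$ points, and each test costs at most $1+\#E_Q$ evaluations. Creating a child costs at most $3^p$ evaluations per node of its parent. Multiplying these bounds gives (10). The accuracy statements follow from Lemma 6 and (W1). □

We arrive at the main result.

**Theorem 4** *Let $f$ and $g$ satisfy Assumption 1. For almost every $(c,b)\in\mathbb R^n\times\mathcal P$, the following holds. Apply Algorithm 1 to $\mathrm P(c,b)$ with any constant $\rho$ that is valid for that problem.*

(i) *If $\mathrm P(c,b)$ is feasible, the algorithm returns a feasible, globally $\epsilon$-optimal point after $O(\log(1/\epsilon))$ evaluations as $\epsilon\downarrow0$. The number of stored nodes is bounded independently of $\epsilon$.*

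(ii) *If $\mathrm P(c,b)$ is infeasible, the algorithm reports this after a number of evaluations that is bounded independently of $\epsilon$.*

*The constants depend on the instance and on $\rho$.*

*Proof* Part (i) follows from Theorems 2 and 3.

In case (ii), $\min_XG_b>0$, and every step is null by Lemma 6(i). Once $4\tau<\min_XG_b$, all sets $L_Q(U,3)$ are empty by (8), and the algorithm stops. Up to that level, the parameter in Step 2 satisfies $\sigma\ge\tau/(2\rho)$. So the cost is bounded independently of $\epsilon$. □

**Remark 3** Theorem 4 holds with probability one for any random $(c,b)$ with a density, however concentrated near zero. The density may be supported on polynomials that are negative on $T$. All serious iterates are then feasible for the unperturbed problem as well. The optimality guarantee concerns the perturbed problem.

## 5 Lower bounds

We consider deterministic methods that receive $X$, $T$, $\rho$ and $\epsilon$, may know $f$ completely, and learn about $g$ only through evaluations. Such a method is *safe* if any point it returns is feasible, on every instance satisfying Assumption 1 with the constant $\rho$. Algorithm 1 is safe by Lemma 6.

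Both proofs below hide a bump where no evaluation was made. This is a standard device for certified optimization; see, for example, [2]. Fix a smooth function $\varphi\ge0$ on $\mathbb R^p$ that is supported in the open ball of radius $1/3$ about the origin and has $\varphi(0)=1$.

**Theorem 5** *Let problem (1) be well posed. Suppose that a multiplier of $\bar x$ gives positive weight to an index $\bar t$ that is not a vertex of $T$. Then, for every sufficiently large $\rho$, a safe method needs at least*

$$\tfrac12\log_2(1/\epsilon)-O(1)$$

*evaluations of $g$ to return an $\epsilon$-optimal point of this instance. In particular, this applies to almost every $\mathrm P(c,b)$ that has a non-vertex active index at its global minimizer.*

*Proof* In this proof, $M_1,M_2,M$ and $s_0$ depend only on the instance. Let $x$ be the returned point. By (W1), $\|x-\bar x\|^2\le\epsilon/\kappa_1$. Apply (2) at $\bar x$ with $y=x$. Since $g(x,\cdot)\le0$ and $\bar t$ has positive weight, we obtain $g(x,\bar t)\ge-M_1\epsilon$.

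Choose $j$ with $0<\bar t^{(j)}<1$, and $s_0>0$ with $\bar t+s_0e_j\in T$. The derivative $\partial g/\partial t^{(j)}$ vanishes at $(\bar x,\bar t)$. Its modulus at $(x,\bar t)$ is therefore at most $M_2\sqrt\epsilon$. Hence

$$g(x,\bar t+se_j)>-Ms^2\quad\text{for }\sqrt\epsilon\le s\le s_0.$$

For $s=2^{-i}s_0\ge\sqrt\epsilon$, $i=0,1,\dots$, put

$$\beta_s(t)=Ms^2\varphi\big((t-\bar t-se_j)/s\big).$$

These functions have disjoint supports and uniformly bounded values and Hessians. So, for all large $\rho$, every $g+\beta_s$ satisfies Assumption 1.

Suppose that no evaluated index lies in the support of some $\beta_s$. Then the method also returns $x$ when $g$ is replaced by $g+\beta_s$. But $x$ violates that constraint at $\bar t+se_j$, which contradicts safety. Thus each support contains an evaluated index, and the bound follows. The last assertion follows from Theorem 2. □

The next result shows that perturbations of low degree do not suffice, even for linear problems.

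**Proposition 3** *Let $d\ge0$ and $n=\binom{d+p}p$. There is a linear instance of (1) with the following property. For all sufficiently small $c$, all sufficiently small $b$ of degree at most $d$, and all sufficiently large $\rho$, a safe method needs $\Omega(\epsilon^{-p/2})$ evaluations to return an $\epsilon$-optimal point of $\mathrm P(c,b)$. In particular, for $p=1$, Theorem 4 fails if the degree $2n$ is replaced by $n-1$.*

*Proof* Let $\psi_1,\dots,\psi_n$ be an $L^2(T)$-orthonormal basis of the polynomials of degree at most $d$. Put

$$X=[0,1]^n,\qquad g(x,t)=\sum_{i=1}^n\big(x_i-\tfrac12\big)\psi_i(t),\qquad f(x)=-\int_Tg(x,t)\,dt.$$

A small $b$ equals $g(x_b,\cdot)$ for some $x_b\in X$. Let $x$ be feasible, with slack $s=b-g(x,\cdot)\ge0$. For small $c$,

$$f_c(x)-f_c(x_b)=\int_T\Big(1-\sum_ic_i\psi_i\Big)s\,dt\ge\frac12\int_Ts\,dt.$$

So $x_b$ is optimal. By equivalence of norms, the slack of any feasible $\epsilon$-optimal point is at most $M\epsilon$ on all of $T$, where $M$ depends only on $d$ and $p$.

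There are $\Omega(\epsilon^{-p/2})$ functions $2M\epsilon\,\varphi((t-u)/\sqrt\epsilon)$, with $u\in T$, that have disjoint supports. Their values and Hessians are uniformly bounded. Adding any one of them to $g_b$ makes the returned point infeasible. As before, each support must contain an evaluated index. □

## 6 Conclusions

We considered SIP problems with a weakly convex objective, a constraint function with Lipschitz gradient, and a cube as index set. Almost every linear perturbation of the objective, combined with a perturbation of degree at most $2n$ of the right-hand side, makes all KKT points nondegenerate. Given a bound on the data, almost all perturbed problems can then be solved globally, with feasible iterates, a bounded number of nodes and $O(\log(1/\epsilon))$ evaluations. Under the hypotheses of Theorem 5, guaranteeing feasibility alone already requires this order.

The results are asymptotic and hold instance by instance. We have not bounded the distribution of the constants in (10), and we have not tested the method numerically. The least degree for which Theorem 4 holds for all $p$ lies between $n$ and $2n$, and its exact value remains open.
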